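\documentclass[11pt]{article}
\usepackage{fullpage,natbib,booktabs,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}
\newcommand{\Envy}{\mathsf{Envy}}
\newcommand{\NSW}{\mathsf{NSW}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\GM}{\mathsf{GM}}
\newcommand{\dev}{\mathsf{dev}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Part}{\mathcal{P}}

\title{Online Envy Minimization and Efficiency: An Optimal Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of $T$ items that arrive over time to a fixed number of agents with additive values in $[0,1]$. Discrepancy-based algorithms keep envy at $O(\sqrt{\log T})$ against an oblivious adversary, but give each agent only about her proportional share. The algorithms known to be efficient on stochastic inputs have no comparable envy guarantee on adversarial inputs. We show that one algorithm can have both properties, and we determine the cost.

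For divisible items and any $\eps\in(0,1]$, we give a deterministic algorithm whose envy is below $\eps$ after every step of every input. Suppose that the items arrive in random order, or are drawn i.i.d.\ from an unknown distribution that may depend on $T$ and may correlate the agents. Then the expected Pareto gap, the largest amount that a reallocation could add to every agent's utility, is $O(\log(T/\eps))$. In random order, the expected Nash welfare is a $1-O(\log(T/\eps)/V)$ fraction of the offline optimum, where $V$ is the least total value of an agent. For indivisible items, a single algorithm has envy $O(\sqrt{\log T})$ at all times with high probability against an oblivious adversary, and expected Pareto gap $O(\log T)$ on these stochastic inputs. The efficiency bounds are optimal: for $e^{-\sqrt T}\le\eps\le T^{1/3}$, keeping envy at most $\eps$ at all times with probability $1-1/T$ forces expected gap $\Omega(\log(T/\eps))$, even for a known distribution. All constants depend on the number of agents.
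\end{abstract}

\section{Introduction}

A sequence of $T$ items must be divided among $n$ agents. When item $t$ arrives, we learn each agent's value $v_{i,t}\in[0,1]$ for it and must allocate it for good. The \emph{envy} of an agent is the amount by which she prefers another bundle to her own. A food bank that distributes donations faces this problem, and it has two goals. No recipient should have much reason for envy, and donations should go where they are wanted.

For the first goal, \citet{HPVX} determine what can be done against an \emph{oblivious} adversary, who fixes the sequence in advance. They achieve envy $O(\sqrt{\log T})$ with probability $1-1/\mathrm{poly}(T)$ and show that the exponent $1/2$ cannot be lowered. Their algorithm makes all bundles look alike to every agent, so it gives up nearly all gains from trade. On worst-case inputs this cannot be helped, since sublinear envy rules out any nontrivial approximation of Pareto efficiency \citep{BKPPZ}.

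On stochastic inputs the two goals are more compatible. For a known distribution with finite support, \citet{BKPPZ} obtain a Pareto efficient allocation whose final envy is at most $1$ with high probability. Their analysis treats the distribution as a constant while $T$ grows. \citet{HPVX} argue that this assumption hides the hard instances, such as agents whose values differ by $1/\sqrt T$. They remove it for envy alone, when all values $v_{i,t}$ are i.i.d.

This leaves two questions. How much efficiency is compatible with small envy when the distribution is arbitrary? And must we trust the stochastic model in order to be efficient, or can we keep the worst-case envy guarantee as well? We answer both.

\subsection{Our results}

Let $\NSW$ be the geometric mean of the agents' final utilities, and let $\OPT$ be its maximum over all fractional allocations of the same items. Put $V=\min_i\sum_t v_{i,t}$. We measure inefficiency by
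\[
\Loss=V\Big(1-\frac{\NSW}{\OPT}\Big),\qquad
\Gap=\max_{x'}\min_i\big(U_i(x')-U_i(x)\big),
\]
where $U_i$ is the utility of agent $i$, $x$ is our allocation, and $x'$ ranges over fractional allocations. If $V=0$, both quantities are $0$. We always have $\Gap\le 4n\,\Loss$ (Lemma~\ref{lem:gap}). We prove upper bounds for $\Loss$ and lower bounds for $\Gap$, so each result holds for both. Below, $C_n$ and $c_n$ are positive constants that depend only on $n$.

\begin{theorem}[Divisible items]\label{thm:div}
For every $n\ge2$ and $\eps\in(0,1]$ there is a deterministic online algorithm for divisible items, which is not told $T$, such that:
\begin{enumerate}
\item[(a)] on every input, envy is less than $\eps$ after every step;
\item[(b)] for any $T\ge2$ items that arrive in uniformly random order, $\E[\Loss]\le C_n\log(T/\eps)$.
\end{enumerate}
\end{theorem}

Conditioning on the collection of items shows that (b) also holds for i.i.d.\ items from any distribution on $[0,1]^n$. The algorithm need not know the distribution. Combining Theorem~\ref{thm:div} with the set-balancing theorem of \citet{HPVX} handles indivisible items.

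\begin{theorem}[Indivisible items]\label{thm:indiv}
For every $n,T\ge2$ there is a randomized online algorithm for indivisible items such that:
\begin{enumerate}
\item[(a)] for every input fixed in advance, every $t\le T$ and every $\delta\in(0,1)$, envy at time $t$ is at most $1+46\sqrt{2n\ln(2n^2/\delta)}$ with probability at least $1-\delta$;
\item[(b)] for any $T$ items that arrive in uniformly random order, $\E[\Loss]\le C_n\log T$.
\end{enumerate}
\end{theorem}

By a union bound, envy is $O(\sqrt{\log T})$ at all times with probability $1-1/\mathrm{poly}(T)$. So the envy bound of \citet{HPVX} survives, and the Pareto gap on stochastic inputs drops from linear to logarithmic. Neither theorem's efficiency bound can be improved.

\begin{theorem}[Lower bound]\label{thm:lb}
For every $n\ge2$ and all sufficiently large $T$, there is a distribution on $n$ item types with the following property. Let $e^{-\sqrt T}\le\eps\le T^{1/3}$. Suppose an online algorithm, which may know the distribution and divide items, keeps envy at most $\eps$ at all times with probability at least $1-1/T$ on $T$ i.i.d.\ items. Then $\E[\Gap]\ge c_n\log(T/\eps)$.
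\end{theorem}

For divisible items, the price of keeping envy below $\eps$ is therefore $\Theta_n(\log(T/\eps))$ throughout this range. In particular, envy $T^{-100}$ on all inputs costs only a constant factor more than envy $T^{1/3}$ on stochastic inputs. Table~\ref{tab} compares these bounds with earlier ones.

\begin{table}[t]
\centering\small
\caption{Envy and efficiency for fixed $n$. The last column concerns stochastic inputs.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Envy & Inputs for the envy bound & Efficiency\\
\midrule
\citet{BKPPZ} & $1$, at time $T$ & known constant distribution & Pareto efficient\\
\citet{YLGK} & $\tilde O(\sqrt T)$ & i.i.d.\ items, constant means & Nash regret $\tilde O(\sqrt T)$\\
\citet{HPVX} & $O(1)$, at time $T$ & all values i.i.d. & not addressed\\
\citet{HPVX} & $O(\sqrt{\log T})$ & oblivious adversary & gap can be $\Omega(T)$\\
\midrule
Theorem~\ref{thm:indiv} & $O(\sqrt{\log T})$ & oblivious adversary & loss $O(\log T)$\\
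Theorem~\ref{thm:div} (divisible) & $\eps$ & adaptive adversary & loss $O(\log(T/\eps))$\\
Theorem~\ref{thm:lb} & $\eps$ & one known distribution & gap $\Omega(\log(T/\eps))$\\
\bottomrule
\end{tabular}
\end{table}

The results have three limitations. Our constants $C_n$ grow faster than any polynomial in $n$. The efficiency bounds hold in expectation, and say little when some agent's total value is only logarithmic. Finally, the rounding algorithm that we cite does not run in polynomial time.

\subsection{Technical overview: controlling envy}

Call the distance of a pair's envy from its limit the \emph{slack} $s_{ij}$ of the pair. We learn equilibrium prices from past items, and these prices name a winner for each new item. Giving every item to its winner is efficient, but envy then fluctuates by about $\sqrt t$, which may far exceed the slack. So we mix: an agent who is close to envying another copies part of that agent's share.

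The mixing is chosen so that lost efficiency turns into slack. Suppose the shares $x$ and the winner's indicator $a$ satisfy
\[
x_i=a_i+\sum_j w_{ij}(x_j-x_i),\qquad w_{ij}=\kappa/s_{ij}.
\]
Multiply by agent $i$'s value. The utility that she loses through mixing then equals, to first order, the increase of $\kappa\sum_j\ln s_{ij}$. This potential can rise by only $O(\log(T/\eps))$ in total, which explains our bound. The shares sum to one if $w$ is a circulation. When $w$ is far from a circulation, we raise the potential directly by a \emph{repair step}. Otherwise we freeze $w$ and run a \emph{phase} with a suitable mixing matrix $P$.

\subsection{Technical overview: efficiency in random order}

The first-order calculation ignores noise. For nearly identical agents, the random fluctuation in who wins is much larger than the gain in slack, and the concavity of the logarithm would erase that gain. Within a phase we therefore keep the amounts won by close agents nearly equal, by occasionally redirecting an item.

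Redirections lose efficiency and need not create slack. We must ensure that items move from $k$ to $i$ much less often than $P_{ik}$. This is delicate when $i$ is linked to $k$ only through other agents, because $P_{ik}$ is then a product of small numbers. We cluster the agents hierarchically and keep one counter per merge. Each counter feels a mild restoring force along short links, and a hard correction is used only at its boundary. An $n$-th moment bound shows that hard corrections are rare enough. As a result, a typical phase loses $O(1)$ and raises the potential by $\Omega(1)$, so there are $O(\log(T/\eps))$ phases in expectation.

\subsection{Related work}

\paragraph{Online discrepancy.} The $O(\sqrt{\log T})$ envy bound builds on online vector balancing \citep{ALS,KRR}, for which \citet{AdenAli} has since given an optimal linear-time algorithm. We use this theory only for rounding.

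\paragraph{Efficiency under stochastic arrivals.} The PACE algorithm \citep{GPK,YLGK} allocates each item by value relative to accumulated utility. Its published analysis gives envy and Nash regret $\tilde O(\sqrt T)$ on i.i.d.\ inputs, and multiplicative guarantees on restricted adversarial inputs. Without envy constraints, much smaller regret for concave welfare objectives is known in stochastic models \citep{Neely,YKK}. Our task is to reach logarithmic regret while obeying hard envy constraints at every step. Relearning prices at doubling times is a standard device \citep{AWY}.

\paragraph{Online fair division.} \citet{BKPPZ} handle tight envy constraints by giving some agents identical bundles and making the other constraints strict. \citet{PSZ} create slack in fractional envy constraints at a proportional cost in welfare. Our mixing step is an online relative of these offline constructions. \citet{SJBY} study a different trade-off, between envy and waste when agents arrive over time. \citet{CTW} study multiplicative fairness guarantees against an oblivious adversary.

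\section{Preliminaries}\label{sec:prelim}

We write $\one$ for the all-ones vector and $\ee_k$ for the unit vectors. For a vector $u$, its arithmetic mean is $\bar u$ and its geometric mean is $\GM(u)$. A matrix is \emph{stochastic} if it is nonnegative and its columns sum to one. The letter $C$ denotes constants that depend only on $n$ and may change between occurrences.

\paragraph{Online allocation.} After seeing $v_t\in[0,1]^n$, the algorithm chooses shares $x_t\ge0$ with $\sum_i x_{i,t}=1$. For indivisible items, $x_t$ is a unit vector. We put $U_i=\sum_t v_{i,t}x_{i,t}$ and
\[
\Envy^t_{i,j}=\sum_{\tau\le t}v_{i,\tau}(x_{j,\tau}-x_{i,\tau}).
\]
Envy at time $t$ is $\max_{i,j}\Envy^t_{i,j}$. A fractional allocation that maximizes Nash welfare gives each agent at least $1/n$ of her total value. If its utilities $u_i$ are positive, it gives each item only to agents who maximize $v_{i,t}/u_i$ \citep{EG}.

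\paragraph{Adversary models.} An adaptive adversary chooses $v_t$ after seeing the earlier shares. An oblivious adversary fixes the sequence in advance. In \emph{random order}, an adversary fixes a collection $G$ of $T$ items, which arrive in a uniformly random permutation. In that model $\E_{t-1}$ denotes expectation given the first $t-1$ items. A quantity indexed by $t$ is \emph{predictable} if it is determined by $G$ and those items.

\subsection{Other technical preliminaries}

The next four lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gap}
Every allocation satisfies $\Gap\le4n\,\Loss$.
\end{lemma}

\begin{lemma}\label{lem:gm}
If $u\ge0$, $\lambda>0$, $D_1,D_2\ge0$ and $\|u-\lambda\one\|_\infty\le D_1+D_2$, then $\bar u-\GM(u)\le C(D_1+D_2^2/\lambda)$.
\end{lemma}

\paragraph{Sampling.} Suppose $V>0$. Let $\nu_k$ be agent $k$'s average value over $G$, and let $\nu=\min_k\nu_k=V/T$. For a nonempty $I\subseteq G$ define
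\[
\dev(I)=\max_k\frac1{\nu_k}\sup_{\mathcal K}\big|\avg_{v\in I}v_k\ind[v\in\mathcal K]-\avg_{v\in G}v_k\ind[v\in\mathcal K]\big|.
\]
Here $\mathcal K$ ranges over intersections of at most $2n$ open or closed halfspaces, including $\mathbb R^n$ itself.

\begin{lemma}\label{lem:sample}
In random order, $\E[\dev(\{v_1,\dots,v_m\})^2]\le C/(\nu m)$ and
\[
\E\Big[\max_{\tau\le t}\dev(\{v_\tau,\dots,v_T\})^2\Big]\le \frac{C}{\nu(T-t+1)}.
\]
\end{lemma}

\paragraph{Flows.} For nonnegative weights $f=(f_{ij})_{i\ne j}$ put
\[
(\Lap_fx)_i=\sum_jf_{ij}(x_j-x_i),\qquad(\dv f)_i=\sum_j(f_{ij}-f_{ji}).
\]
Note that $\sum_{i,j}f_{ij}(x_i-x_j)=\langle\dv f,x\rangle$.

\begin{lemma}\label{lem:flow}
If $x\ge0$, $\lambda\ge0$ and $\Lap_fx\le\lambda x$ entrywise, then for every $i$,
\[
\sum_jf_{ij}|x_j-x_i|\le(2n\lambda+2\|\dv f\|_1)\,x_i.
\]
\end{lemma}

\paragraph{Rounding.} We use the following result as a black box.

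\begin{theorem}[{\citealp[Theorem 4]{HPVX}}]\label{thm:round}
For all $T,k,d$ there is a randomized online algorithm with the following guarantee. It receives sets $S_1,\dots,S_T$, fixed in advance, each consisting of at most $k$ vectors in the Euclidean unit ball of $\mathbb R^d$ and having $0$ in its convex hull. It picks one vector from each set. For every $t$ and every unit vector $u$, the sum $X_t$ of the first $t$ picks satisfies $\E\exp(\langle X_t,u\rangle^2/23^2)\le2$.
\end{theorem}

\section{Performance against an adaptive adversary}\label{sec:alg}

In this section we define the algorithm and prove Theorem~\ref{thm:div}(a). Nothing here uses randomness. The parameters are
\[
\eta=\frac1{30n},\qquad A_0=8n^4,\qquad B=A^{3/2},\qquad\kappa=A^2,
\]
where $A$ is sufficiently large in terms of $n$. Up to and including Lemma~\ref{lem:progress}, the constants $C$ do not depend on $A$.

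\subsection{Prices and slack}

The first item is split equally. For $m=1,2,4,\dots$, \emph{epoch} $m$ consists of the times $m<t\le\min(2m,T)$, and its \emph{sample} consists of the first $m$ items. If some agent values the whole sample at zero, we split every item of the epoch equally.

Otherwise we compute a fractional allocation of the sample that maximizes Nash welfare. Let $m\hat u_i$ be its utilities, and set $\mu=\min_i\hat u_i$ and $\beta_i=\mu/\hat u_i\le1$. The \emph{price} of an item $v$ is $p(v)=\max_i\beta_iv_i$, and $J(v)$ is the set of agents who attain this maximum. For a nonempty set $J$ of agents, let $\alpha^J$ be the price-weighted average of the share vectors of the sample items with $J(v)=J$. If their total price is zero, let $\alpha^J$ be uniform on $J$. Then $\alpha^J$ is a probability vector supported on $J$, and
\begin{equation}\label{eq:budget}
\text{the sample average of }p(v)\,\alpha^{J(v)}\text{ is }\mu\one.
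\end{equation}
For a time $t$ in the epoch, define the price $p_t=p(v_t)$, the \emph{demand} $a_t=\alpha^{J(v_t)}$, and the \emph{deficits} $d_{i,t}=p_t-\beta_iv_{i,t}$. Thus $0\le d_{i,t}\le p_t\le1$ and $d_{k,t}a_{k,t}=0$ for every $k$.

During epoch $m$, the slacks, the potential and the weights are
\[
s_{ij}=\eps\Big(1-\frac1{2m}\Big)-\Envy_{i,j},\qquad\Phi=\kappa\sum_{i\ne j}\ln s_{ij},\qquad w_{ij}=\frac{\kappa}{\beta_is_{ij}},
\]
where envy is evaluated at the current time. We will keep all slacks positive. Each epoch then starts with slacks of at least $\eps/(2m)$.

Suppose the slacks change by $\Delta s_{ij}$, and put $\xi_{ij}=w_{ij}\beta_i\Delta s_{ij}$, using the weights from before the change. If $\|\xi\|_1\le\kappa/2$, then the slacks stay positive. Since $|\ln(1+u)-u|\le u^2$ for $|u|\le1/2$, we also have
\begin{equation}\label{eq:taylor}
\Big|\Delta\Phi-\sum_{i,j}\xi_{ij}\Big|\le\|\xi\|_1^2/\kappa.
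\end{equation}

\subsection{Repair steps and the mixing matrix}

The matrix $Q=(I-\Lap_w)^{-1}$ is the resolvent of an irreducible Markov generator. It is positive and its rows sum to one. Let $Z_k=\sum_iQ_{ik}$, so that $\sum_kZ_k=n$. The identity $Z^\top(I-\Lap_w)=\one^\top$ says that the flow $F^0_{ij}=Z_iw_{ij}$ has divergence $\one-Z$.

Call $w$ \emph{balanced} if $\min_kZ_k\ge1-\eta/(4n)$. If it is not, a \emph{repair step} takes $k$ minimizing $Z_k$, puts $q=Q\ee_k$, and allocates the next item by
\[
x_t=\tfrac1n\big(\one+a_{k,t}(q-\bar q\one)\big).
\]

\begin{lemma}\label{lem:repair}
A repair step keeps all slacks positive and raises $\Phi$ by at least $\eta p_ta_{k,t}/(8n^2)$.
\end{lemma}
\begin{proof}
Write $z=p_ta_{k,t}$. We have $\xi_{ij}=\frac1na_{k,t}\beta_iv_{i,t}w_{ij}(q_i-q_j)$ and $-\Lap_wq=\ee_k-q$. Hence
\[
\sum_{i,j}\xi_{ij}=\frac{a_{k,t}}n\Big(\beta_kv_{k,t}-\sum_i\beta_iv_{i,t}q_i\Big)\ge\frac zn(1-Z_k)\ge\frac{\eta z}{4n^2}.
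\]
Since $\Lap_{F^0}q\le nq$ and $\|\one-Z\|_1\le2n$, Lemma~\ref{lem:flow} gives $Z_i\sum_jw_{ij}|q_j-q_i|\le4n^2q_i$. Also $q_i\le Z_k\le Z_i$. So $\|\xi\|_1\le4n^2z$, and \eqref{eq:taylor} finishes the proof for large $A$.
\end{proof}

\begin{lemma}\label{lem:mix}
If $w$ is balanced, there is a positive stochastic matrix $P$ such that, with $y=P\one-\one$ and $g=\sum_{i,j}w_{ij}|y_i-y_j|$:
\begin{enumerate}
\item[(a)] $\|y\|_2^2\le g\le\eta$ and $\sum_{i,j}w_{ij}(y_i-y_j)\ge\eta g$;
\item[(b)] for all $i,r$,
\[
\sum_jw_{ij}|P_{jr}-P_{ir}|\le3nP_{ir},\qquad\sum_jw_{ij}(P_{jr}-P_{ir})\ge\tfrac12P_{ir}-\ind[i=r];
\]
\item[(c)] $P_{ik}\ge P_{ij}P_{jk}$ for all $i,j,k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F$ minimize $\|\dv F\|_2$ subject to $(1-\eta)w\le F\le(1+\eta)w$. Put $y=\dv F$; we check below that $P\one=\one+y$. Balance gives $\|\one-Z\|_1\le\eta/2$. So $|F^0-w|\le\eta w/2$ entrywise, $F^0$ is feasible, and $\|y\|_2\le\eta/2$.

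By optimality, $F_{ij}$ is at its lower bound if $y_i>y_j$ and at its upper bound if $y_i<y_j$. Therefore
\[
\|y\|_2^2=\sum_{i,j}F_{ij}(y_i-y_j)=\sum_{i,j}w_{ij}(y_i-y_j)-\eta g.
\]
It follows that $\eta^2/4\ge\langle\one-Z,y\rangle=\sum_{i,j}F^0_{ij}(y_i-y_j)\ge\eta g/2$. Thus $g\le\eta/2$, and (a) holds.

Put $f_{ij}=F_{ij}/(1+y_j)$, so that $|f-w|\le2\eta w$. Let $K=\Lap_f+\mathrm{diag}(\dv f)$ and $P=(I-K)^{-1}$. The matrix $K$ has off-diagonal entries $f_{ij}$ and zero column sums. So it generates a Markov chain that jumps from $j$ to $i$ at rate $f_{ij}$. The entry $P_{ik}$ is the probability that this chain, started at $k$, is at $i$ when an independent rate-one exponential clock rings. Hence $P$ is positive and stochastic. The chain visits $j$ before the clock rings with probability at least $P_{jk}$, so the strong Markov property gives (c).

The definition of $f$ gives $K(\one+y)=\dv F=y$, and hence $P\one=\one+y$. It also gives $(1+y_i)(\dv f)_i=y_i-(\Lap_fy)_i$, so $|(\dv f)_i|\le2\eta$. The column $x=P\ee_r$ satisfies
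\[
(\Lap_fx)_i=\big(1-(\dv f)_i\big)x_i-\ind[i=r].
\]
By Lemma~\ref{lem:flow}, $\sum_jf_{ij}|x_j-x_i|\le2n(1+4\eta)x_i$. Replacing $f$ by $w$ gives the first part of (b). The second part follows from $(\Lap_wx)_i\ge(\Lap_fx)_i-6n\eta x_i$.
\end{proof}

\subsection{Redirecting demand}

During a phase, $w$, $P$, $y$ and $g$ are frozen. Item $t$ is allocated by $x_t=PR_ta_t$, where $R_t$ is a stochastic matrix chosen before the item arrives. The purpose of $R_t$ is to balance the vector $M=\sum_tp_tR_ta_t$, where the sum is over the items of the phase so far.

\paragraph{Levels and counters.} Let $\Part_0$ be the partition of the agents into singletons. For $l=1,\dots,n-1$, let $\omega_l$ be the largest entry $P_{jr}$ with $j$ and $r$ in different blocks of $\Part_{l-1}$. Merge two blocks $X_l^+,X_l^-$ that attain it to obtain $\Part_l$. Then $1\ge\omega_1\ge\dots\ge\omega_{n-1}>0$. Define
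\[
h_l=\frac{\one_{X_l^+}}{|X_l^+|}-\frac{\one_{X_l^-}}{|X_l^-|},\qquad c_l=\langle h_l,M\rangle,\qquad\omega_*=2\sqrt{ng},\qquad b_l=\frac A{\max(\omega_l,\omega_*)}\ge A.
\]
The vectors $h_l$ are orthogonal to each other and to $\one$. We call $c_l$ the \emph{counter} of level $l$, and set $\sgn(0)=1$. Of the two merged blocks, the \emph{heavy} one is $X_l^+$ if $c_l\ge0$ and $X_l^-$ otherwise. The other is \emph{light}. Level $l$ is \emph{controlled} if $\omega_l\ge\omega_*$. The controlled levels form an initial segment.

\begin{lemma}\label{lem:path}
Let $l$ be controlled, and let $i\ne k$ lie in one block of $\Part_l$. There is a simple path from $i$ to $k$ whose arcs $(j,r)$ all have $P_{jr}\ge\omega_l/n^2$. Consequently $P_{ik}\ge(\omega_l/n^2)^{n-1}$.
\end{lemma}
\begin{proof}
The block was formed by merges along arcs $(j,r)$ with $P_{jr}\ge\omega_l$, so it suffices to find a return path for each such arc. Let $X$ be the set reachable from $r$ along arcs of weight at least $\omega_l/n^2$. If $j\notin X$, then
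\[
\sum_{i'\in X}y_{i'}=\sum_{i'\in X,\,k'\notin X}P_{i'k'}-\sum_{i'\notin X,\,k'\in X}P_{i'k'}\le\frac{\omega_l}4-\omega_l.
\]
This contradicts $\|y\|_1\le\sqrt{ng}\le\omega_l/2$. The last claim follows from Lemma~\ref{lem:mix}(c).
\end{proof}

\paragraph{The matrix $R$.} For a controlled level put $\theta_l=\min\{1,A_0/(b_l-|c_l|)\}$. Let $l_0$ be the highest controlled level with $\theta_l=1$, or $0$ if there is none. The controlled levels $l\ge l_0$ are \emph{active}. We set $R=HS$, where $S$ is a mild correction and $H$ is a hard one.

To a path from $i$ to $k$ associate the matrix $\sum_{(j,r)}(\ee_j-\ee_r)\ee_r^\top$, summed over its arcs. This matrix maps $\one$ to $\ee_i-\ee_k$. For a controlled level $l$, let $D_l$ be the average of these matrices over $i$ in the light block and $k$ in the heavy block, using the paths of Lemma~\ref{lem:path}. Then $D_l\one=-\sgn(c_l)h_l$. Put
\[
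S=I+\frac1n\sum_{\text{controlled }l>l_0}\theta_lD_l.
\]
This matrix is stochastic, and its diagonal entries are at least $1/n$.

If $l_0=0$, put $H=I$. Otherwise $H$ spreads the mass of $X_{l_0}^+\cup X_{l_0}^-$ uniformly over the light block of level $l_0$. It spreads the mass of every other block of $\Part_{l_0}$ uniformly over that block. Finally, let $\rho$ be the maximum of $\theta_l/\omega_l$ over active levels, or $0$ if there are none.

\begin{lemma}\label{lem:R}
At every step of a phase:
\begin{enumerate}
\item[(a)] Each counter changes by at most $p_t$. Counters below level $l_0$ do not change. Controlled counters satisfy $|c_l|\le b_l-A_0+1$.
\item[(b)] $\sgn(c_l)\langle h_l,R\one\rangle\le-\theta_l/n^2$ for active levels, and $\langle h_l,R\one\rangle=0$ for the others.
\item[(c)] $R_{ik}\le C(\rho+\rho^n)P_{ik}$ for all $i\ne k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim holds because $\|h_l\|_\infty\le1$. For $l<l_0$ we have $h_l^\top H=0$, since every vector in the range of $H$ is constant on the blocks of $\Part_{l_0-1}$. The counter of level $l_0$ can only move toward zero. So a counter with $|c_l|\ge b_l-A_0$ never moves outward, which proves (a).

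For $l>l_0$ we have $h_l^\top H=h_l^\top$. By orthogonality, the quantity in (b) is $-\theta_l\|h_l\|_2^2/n\le-\theta_l/n^2$ if $l$ is controlled, and $0$ otherwise. For $l=l_0$, it is minus the mass of $S\one$ in the merged block, divided by the size of the light block. This is at most $-1/n$.

For $j\ne k$, the choice of paths gives $S_{jk}\le n^2\rho P_{jk}$. This proves (c) if $l_0=0$. Otherwise $\rho\ge1/\omega_{l_0}\ge1$, and Lemma~\ref{lem:path} gives $H_{ij}\le(n^2\rho)^{n-1}P_{ij}$ for $i\ne j$. Now expand $R_{ik}=\sum_jH_{ij}S_{jk}$ and apply Lemma~\ref{lem:mix}(c).
\end{proof}

\subsection{The algorithm}

Within an epoch, repeat the following until the epoch ends.
\begin{enumerate}
\item Compute $w$ from the current slacks. If it is not balanced, make one repair step.
\item Otherwise run a phase. Compute $P$ and the levels, set $M=0$, and allocate items by $x_t=PR_ta_t$. Keep track of
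\[
\Lambda=\sum_t\langle d_t,x_t\rangle,\qquad Y=g\bar M+\Lambda.
\]
End the phase as soon as $Y\ge B$, or an uncontrolled counter has $|c_l|\ge b_l$ (an \emph{overflow}), or the epoch ends.
\end{enumerate}
Here $\Lambda$ is the priced utility lost in the phase. We also write $\Lambda'=\sum_t\langle d_t,R_ta_t\rangle$ for the loss that redirection alone would cause. At all times $Y\le B+2$.

\begin{lemma}\label{lem:phase}
Throughout a phase, all slacks are positive. The change in potential since the start of the phase satisfies
\[
\Delta\Phi\ge\eta Y-\Lambda'-CA\qquad\text{and}\qquad\Delta\Phi\ge-CB.
\]
\end{lemma}
\begin{proof}
Every counter satisfies $|c_l|\le2b_l$, and $b_l$ is nondecreasing in $l$. At a merge of level $l$, the average of $M$ over an agent's block changes by at most $|c_l|$. So if $i$ and $r$ are first joined at level $l$, then $|M_i-M_r|\le4nb_l$, while $P_{ir}\le\omega_l$. Together with $g\le\omega_*$, this gives
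\begin{equation}\label{eq:money}
P_{ir}|M_i-M_r|\le4nA,\qquad g\,|M_i-\bar M|\le4nA.
\end{equation}
Put $\Gamma_{ir}=\sum_td_{i,t}(R_ta_t)_r\ge0$. Then $\Lambda=\sum_{i,r}P_{ir}\Gamma_{ir}$ and $\Lambda'=\sum_i\Gamma_{ii}$. Since $\beta_iv_{i,t}=p_t-d_{i,t}$,
\begin{align*}
\beta_i\Delta s_{ij}&=\sum_r(M_r-\Gamma_{ir})(P_{ir}-P_{jr})\\
&=\bar M(y_i-y_j)+\sum_r\Gamma_{ir}(P_{jr}-P_{ir})\\
&\qquad+\Big[(M_i-\bar M)(y_i-y_j)+\sum_r(M_r-M_i)(P_{ir}-P_{jr})\Big].
\end{align*}
Multiply by $w_{ij}$ and sum over $i,j$. By \eqref{eq:money} and Lemma~\ref{lem:mix}(b), the bracketed terms contribute at most $CA$ in total absolute value. Applying Lemma~\ref{lem:mix} to the other terms yields
\[
\sum_{i,j}\xi_{ij}\ge\eta g\bar M+\tfrac12\Lambda-\Lambda'-CA,\qquad\|\xi\|_1\le g\bar M+3n\Lambda+CA\le CB.
\]
For large $A$ we have $CB\le\kappa/2$. The claims follow from \eqref{eq:taylor} and $B^2/\kappa=A$.
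\end{proof}

Equal splitting leaves envy unchanged. So Lemmas~\ref{lem:repair} and~\ref{lem:phase} show that all slacks stay positive on every input. This proves Theorem~\ref{thm:div}(a).

\section{Performance in random order}

Fix a collection $G$ with $V>0$, and let $L=\log(T/\eps)$. We first count the phases and then bound the Nash welfare.

\subsection{Good times}

For $t$ in epoch $m$, put
\[
\gamma_t=\dev(\{v_1,\dots,v_m\})+\max_{\tau\le t}\dev(\{v_\tau,\dots,v_T\}).
\]
Call $t$ \emph{good} if $m\ge1/\nu$ and $\gamma_t\le1/(2^{n+2}n^2)$. All other times, including time $1$, are \emph{bad}. Goodness is predictable, and the good times form an initial segment of each epoch. Lemma~\ref{lem:sample} and Markov's inequality give
\begin{equation}\label{eq:bad}
\E[\gamma_t^2]\le\frac C\nu\Big(\frac1t+\frac1{T-t+1}\Big),\qquad\Pr[t\text{ is bad}]\le\frac C\nu\Big(\frac1t+\frac1{T-t+1}\Big).
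\end{equation}
The second bound is trivial when $m<1/\nu$.

At a good time, agent $k$'s average value in the sample lies in $[\nu_k/2,2\nu_k]$. Hence $\hat u_k\in[\nu_k/(2n),2\nu_k]$. Since $\OPT\ge T\,\GM(\nu_1,\dots,\nu_n)/n$, we obtain
\begin{equation}\label{eq:scale}
\frac\nu{2n}\le\mu\le2\nu,\qquad\frac1{\GM(\beta)}\le\frac{4n^2\,\OPT}V.
\end{equation}
Define the \emph{bias} $\zeta_t=\|\E_{t-1}[p_ta_t]/\mu-\one\|_1$. We have
\[
p(v)\alpha^{J(v)}_k=\beta_k\sum_J\alpha^J_kv_k\ind[J(v)=J],
\]
and each set $\{v:J(v)=J\}$ is an intersection of at most $2n$ halfspaces. By \eqref{eq:budget}, it follows that $|\E_{t-1}[p_ta_{k,t}]-\mu|\le2^n\beta_k\nu_k\gamma_t\le2^{n+1}n\mu\gamma_t$. Thus at good times
\begin{equation}\label{eq:bias}
\zeta_t\le\tfrac12,\qquad\E_{t-1}[p_ta_{k,t}]\ge\tfrac\mu2,\qquad\E_{t-1}[p_t]\le2n\mu.
\end{equation}
By \eqref{eq:bad} and \eqref{eq:scale}, we also have
\begin{equation}\label{eq:totalbias}
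\E\sum_{t\text{ good}}\mu\zeta_t^2\le C\log T.
\end{equation}
Finally, at a good time of a phase, every counter satisfies
\begin{equation}\label{eq:drift}
\big|\E_{t-1}[\Delta c_l]-\mu\langle h_l,R_t\one\rangle\big|\le\mu\zeta_t,\qquad\E_{t-1}[(\Delta c_l)^2]\le2n\mu.
\end{equation}

\subsection{Counting phases}

Consider a phase that starts at a good time $t_0$, and condition on the items before $t_0$. A time $t$ of the phase is \emph{regular} if it is good and
\[
\sum_{\tau=t_0}^t\mu\zeta_\tau^2\le1,\qquad T-t+1\ge\frac{T-t_0+1}2.
\]
Regularity is predictable, and the regular times form an initial segment of the phase. The phase is \emph{exceptional} if it contains a non-regular time or the last time of its epoch.

\begin{lemma}[Redirections are rare]\label{lem:rare}
Let $(\chi_t)_{t\ge t_0}$ be nonnegative, nonincreasing and predictable, and zero except at regular times of the phase. Then
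\[
\E\sum_t\chi_t(\rho_t+\rho_t^n)\le\frac CA\,\E\sum_t\chi_t.
\]
\end{lemma}
\begin{proof}
Fix a controlled level $l$. For $|c|<b_l$ put $\vartheta(c)=A_0/(b_l-|c|)$, and let $\vartheta_0=\vartheta(0)=A_0\omega_l/A$. Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''=\vartheta^n$. By Lemma~\ref{lem:R}(a), at the current counter value $c$ we have $\theta_l\le\vartheta(c)\le2\theta_l$. Moreover, $\Psi''\le2\vartheta(c)^n$ on $[c-1,c+1]$.

We need two facts about $\Psi$. First, integration and the AM--GM inequality give
\[
|\Psi'|\,\vartheta=\frac{A_0}{n-1}(\vartheta^n-\vartheta\vartheta_0^{n-1})\ge\frac{A_0}n(\vartheta^n-\vartheta_0^n).
\]
Second, $\Psi''$ increases with $|c|$, so $(\Psi')^2\le2\Psi\vartheta^n$. Hence $|\Psi'|\zeta\le\zeta^2\Psi+\vartheta^n/2$ for every $\zeta\ge0$.

If $l$ is active at a regular time, Taylor's theorem, \eqref{eq:drift} and Lemma~\ref{lem:R}(b) give
\[
\E_{t-1}[\Delta\Psi]\le\mu\Big(-\frac{|\Psi'|\vartheta}{2n^2}+|\Psi'|\zeta_t+2n\vartheta^n\Big)\le\mu\big(-\theta_l^n+4n\vartheta_0^n+\zeta_t^2\Psi\big),
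\]
where we used $A_0=8n^4$. If $l$ is not active, $\Delta\Psi=0$.

Let $\lambda_t=\prod_{\tau=t_0}^t(1+\mu\zeta_\tau^2)^{-1}$, which lies in $[1/3,1]$ at regular times. Multiply the drift inequality by $\chi_t\lambda_t$ and sum over $t$. The factor $\lambda_t$ cancels the term $\mu\zeta_t^2\Psi$. The remaining terms in $\Psi$ telescope, because $\chi$ is nonincreasing and $\Psi\ge0$ starts at zero. We get
\[
\E\sum_t\chi_t\,\theta_l^n\,\ind[l\text{ active}]\le12n\vartheta_0^n\,\E\sum_t\chi_t.
\]
Dividing by $\omega_l^n$ and summing over levels gives $\E\sum_t\chi_t\rho_t^n\le CA^{-n}\E\sum_t\chi_t$. To finish, use $\rho\le1/A+A^{n-1}\rho^n$.
\end{proof}

\begin{lemma}[Phases make progress]\label{lem:progress}
For sufficiently large $A$, a phase that starts at a good time satisfies
\[
\E[\Delta\Phi]\ge\eta B/2-CB\Pr[\text{the phase is exceptional}].
\]
\end{lemma}
\begin{proof}
In this proof $Y,\Lambda,\Lambda',M$ and $c_l$ are evaluated at the end of the regular part of the phase, whose length we denote by $N$.

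\textbf{Redirection costs little.} Let $\ell_t=\sum_{i,k}P_{ik}\E_{t-1}[d_{i,t}a_{k,t}]$. Recall that $d_{k,t}a_{k,t}=0$. Lemma~\ref{lem:R}(c) bounds the off-diagonal entries of $R$, and hence also $1-R_{kk}$. Using $(PR)_{ik}\ge P_{ik}R_{kk}$, we get
\[
\E_{t-1}[\Delta\Lambda']\le C(\rho_t+\rho_t^n)\ell_t,\qquad\E_{t-1}[\Delta\Lambda]\ge\big(1-C(\rho_t+\rho_t^n)\big)\ell_t.
\]
Now $(T-t+1)\ell_t$ is the sum of a fixed nonnegative function over the items that have not yet arrived. So it is nonincreasing, and Lemma~\ref{lem:rare} applies to
\[
\chi_t=\ind[t\text{ regular}]\,\frac{T-t+1}{T-t_0+1}\,\ell_t.
\]
At regular times, $\ell_t/2\le\chi_t\le\ell_t$. With $\Sigma=\E\sum_{t\text{ regular}}\ell_t$, we obtain $\E\Lambda'\le(C/A)\Sigma$ and $\E\Lambda\ge(1-C/A)\Sigma$. Since $\Lambda\le B+2$, it follows that $\E\Lambda'\le CB/A\le CA$.

\textbf{Overflows are unlikely.} Suppose that level $l$ is uncontrolled, so $g>0$. By \eqref{eq:drift} and Lemma~\ref{lem:R}(b), $c_l$ is a martingale term plus a drift. The martingale term has second moment at most $2n\mu\E N$. The drift has absolute value at most $\sum_t\mu\zeta_t\le\sqrt{\mu N}$, by Cauchy--Schwarz and regularity. Also $\mu\E N\le2\E\bar M\le2(B+2)/g$ by \eqref{eq:bias}. Hence $\E c_l^2\le CB/g$. Since $b_l^2=A^2/(4ng)$, an overflow occurs in the regular part with probability at most $CB/A^2$.

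\textbf{Conclusion.} A phase that is not exceptional and does not overflow ends with $Y\ge B$. By Lemma~\ref{lem:phase},
\[
\E[\Delta\Phi]\ge\eta B(1-CB/A^2)-\E\Lambda'-CA-CB\Pr[\text{exceptional}].
\]
As $B=A^{3/2}$, the claim follows for large $A$.
\end{proof}

We now fix $A$, and allow the constants $C$ to depend on it.

\begin{lemma}\label{lem:count}
The expected number of phases that start at good times is at most $CL$. So is the expected total price of the items allocated in repair steps at good times.
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the total change of $\Phi$ over these phases and repair steps. We bound $\E\mathcal D$ from both sides.

Slacks never exceed $T+1$, and each epoch starts with slacks of at least $\eps/(2T)$. So any value of $\Phi$ exceeds its value at the start of any epoch by at most $CL$. The transition between epochs only raises $\Phi$. Telescoping over the epochs with $m\ge1/\nu$ gives $\mathcal D\le CL(1+N_{\rm bad})$, where $N_{\rm bad}$ counts those epochs that contain a bad time. By \eqref{eq:bad} at its last time, an epoch with $2m\le T/2$ contains a bad time with probability at most $C/(\nu m)$. There are at most two other epochs. Thus $\E N_{\rm bad}\le C$ and $\E\mathcal D\le CL$.

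A good repair step has $\E_{t-1}[\Delta\Phi]\ge\E_{t-1}[p_t]/C$, by Lemma~\ref{lem:repair} and \eqref{eq:bias}. In view of Lemma~\ref{lem:progress}, it remains to count the exceptional phases. Each of them contains the last good time of an epoch, or sees the number of remaining items halve, or has $\sum\mu\zeta_t^2>1$ over its good times. There are $O(\log T)$ phases of the first two kinds. By \eqref{eq:totalbias}, the expected number of the third kind is at most $C\log T$.
\end{proof}

\subsection{Optimal loss for divisible items}

\begin{proof}[Proof of Theorem~\ref{thm:div}(b)]
The geometric mean is monotone and superadditive. So we may discard all bad times and add up the Nash welfare of the separate epochs.

\textbf{Each epoch extracts almost its total price.} Fix an epoch of length $N$ whose first time is good, and condition on its sample. All sums in this step range over its $N'$ good times, and phases are cut off at the last good time. Let $N_{\rm ph}$ be the number of phases. Put $\pi=\sum_tp_t$, and let $\pi_{\rm rep}$ be the part of $\pi$ that comes from repair steps. Define
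\[
W_i=\beta_i\sum_tv_{i,t}x_{i,t}=\sum_tp_tx_{i,t}-\sum_td_{i,t}x_{i,t}.
\]
Every phase has $\Lambda\le B+2$, so $\pi/n-\bar W\le C(N_{\rm ph}+\pi_{\rm rep})$.

A phase contributes $PM=\bar M\one+\bar My+P(M-\bar M\one)$ to $\sum_tp_tx_t$. Here $\bar M\|y\|_2\le\bar M\sqrt g\le C\sqrt{\bar M}$ and $\|M-\bar M\one\|_\infty\le\sum_l|c_l|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:W}
\Big\|W-\frac\pi n\one\Big\|_\infty\le C\Big(N_{\rm ph}+\pi_{\rm rep}+\sqrt{N_{\rm ph}\pi}+\sum_{\text{phases}}\sum_l|c_l|\Big),
\end{equation}
where the counters are evaluated at the end of each phase.

To bound the counters in the $j$-th phase, let $r_j=\sqrt{\mu N/j}$ and $\phi(c)=\sqrt{c^2+r_j^2}$. We have $|\phi'|\le1$ and $\phi''\le1/r_j$, and $\phi'(c)$ has the sign of $c$. By \eqref{eq:drift} and Lemma~\ref{lem:R}(b),
\[
\E_{t-1}[\Delta\phi(c_l)]\le\mu\zeta_t+n\mu/r_j,\qquad|\Delta\phi(c_l)|\le p_t.
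\]
Use $|c|\le\phi(c)$ and $\phi(0)=r_j$, and sum over phases and levels. This gives
\[
\sum_{\text{phases}}\sum_l|c_l|\le C\Big(\sqrt{N_{\rm ph}\,\mu N}+\sum_t\mu\zeta_t\Big)+X_1,
\]
where $X_1$ is a sum of martingale differences with $\E X_1^2\le C\mu N$. Similarly,
\[
|\pi-n\mu N|\le n\mu(N-N')+\sum_t\mu\zeta_t+|X_2|,\qquad\E X_2^2\le C\mu N,
\]
where $X_2=\sum_t(p_t-\E_{t-1}p_t)$. Also $\sqrt{N_{\rm ph}\pi}\le\sqrt{N_{\rm ph}\,n\mu N}+N_{\rm ph}+|\pi-n\mu N|$.

Substitute these bounds into \eqref{eq:W}, and apply Lemma~\ref{lem:gm} with $\lambda=\mu N$ and $D_1=C(N_{\rm ph}+\pi_{\rm rep}+\mu(N-N'))$. Since $(\sum_t\mu\zeta_t)^2\le\mu N\sum_t\mu\zeta_t^2$, we obtain
\[
0\le\frac\pi n-\GM(W)\le C\Big(N_{\rm ph}+\pi_{\rm rep}+\mu(N-N')+\sum_t\mu\zeta_t^2+\frac{X_1^2+X_2^2}{\mu N}\Big).
\]
Summed over epochs, the right side has expectation at most $CL$. This follows from Lemma~\ref{lem:count}, \eqref{eq:bad}, \eqref{eq:scale} and \eqref{eq:totalbias}. The good times of the epoch have Nash welfare $\GM(W)/\GM(\beta)$. So \eqref{eq:scale} gives
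\begin{equation}\label{eq:nsw}
\E[\NSW]\ge\E\sum_{t\text{ good}}\frac{p_t}{n\,\GM(\beta)}-\frac{CL\cdot\OPT}V.
\end{equation}

\textbf{The prices cover the optimum.} Fix an optimal allocation of $G$, with utilities $Tu_i^*\ge V/n$. Let $u_i^*z_i^t$ be agent $i$'s average utility per item in this allocation, taken over the items $v_t,\dots,v_T$. Then
\[
\E z^t=\one,\qquad\E\|z^t-\one\|_2^2\le\frac C{\nu(T-t+1)}.
\]
The definition of $p_t$ and the AM--GM inequality give
\[
\E_{t-1}[p_t]\ge\sum_i\beta_iu_i^*z_i^t\ge n\,\GM(\beta)\,\frac{\OPT}T\,\GM(z^t).
\]
Next,
\[
\ind[t\text{ good}]\,\GM(z^t)\ge\overline{z^t}-C\|z^t-\one\|_2^2-2\,\ind[t\text{ bad}].
\]
At good times this is Lemma~\ref{lem:gm}, and at bad times the right side is negative. Take expectations, use \eqref{eq:bad}, and sum over $t$. The first term on the right of \eqref{eq:nsw} is then at least
\[
\frac{\OPT}T\Big(T-\frac{C\log T}\nu\Big)=\OPT\Big(1-\frac{C\log T}V\Big).
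\]
Hence $\E[\Loss]\le CL$.
\end{proof}

\subsection{Optimal loss for indivisible items}

\begin{proof}[Proof of Theorem~\ref{thm:indiv}]
Run the algorithm of Theorem~\ref{thm:div} with $\eps=1$. At time $t$, pass the set
\[
S_t=\big\{v_t\otimes(\ee_j-x_t)/\sqrt{2n}:j\in[n]\big\}
\]
to the algorithm of Theorem~\ref{thm:round}, and give the item to an agent $j$ whose vector is picked. These vectors lie in the unit ball, and their average with weights $x_{j,t}$ is zero. The sets depend only on the input, because the fractional algorithm is deterministic.

Let $\Xi^t_{ij}$ be agent $i$'s value for the actual bundle of $j$ at time $t$, minus her value for its fractional counterpart. Theorem~\ref{thm:round} gives
\[
\Pr[|\Xi^t_{ij}|>\lambda]\le2\exp\big(-\lambda^2/(2n\cdot23^2)\big).
\]
Envy is at most $1+2\max_{i,j}|\Xi^t_{ij}|$, so a union bound proves (a).

For (b), we may assume $V\ge2n$, since $\Loss\le V$. The fractional allocation has envy less than $1$, so it gives every agent utility at least $V/n-1\ge V/(2n)$. Rounding therefore multiplies each utility by at least $1-2n\max_i|\Xi^T_{ii}|/V$. It adds at most $2n\max_i|\Xi^T_{ii}|$ to $\Loss$, and this has expectation at most $C$.
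\end{proof}

\section{Lower bound against an i.i.d.\ adversary}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\sigma=T^{-1/2}$. Item $t$ has a uniformly random type $k_t\in[n]$. It is worth $1$ to agent $k_t$ and $1-\sigma$ to everyone else. Constants in this proof depend on $n$.

We may assume that envy never exceeds $\eps$. Indeed, switch permanently to equal splitting just before the first violation. As $\Gap\le T$, this changes $\E[\Gap]$ by at most $1$.

For an interval $I$ of times, let $N_i(I)$ count its items of type $i$. Let $q_i(I)=\sum_{t\in I}x_{i,t}$ be the quantity that agent $i$ receives, and let $\mathsf{mis}(I)=\sum_{t\in I}(1-x_{k_t,t})$ be the misallocated quantity. We omit $I$ when $I=[T]$. The envy bound gives $(1-\sigma)q_j([t])-q_i([t])\le\eps$ for all $i,j$, and so
\begin{equation}\label{eq:confine}
|q_i([t])-t/n|\le\eps+\sigma t.
\end{equation}

\textbf{Misallocation gives a Pareto gap.} Reallocate the items so that each agent $i$ keeps her quantity $q_i$ and holds $\min(q_i,N_i)$ units of her own type. Nobody loses, and the total gain is at least $\sigma(\mathsf{mis}-\sum_i|q_i-N_i|)$. Let $\gamma$ be the largest individual gain. The agent who gets it holds at least $\gamma$ units, and she can pass $\gamma/n$ units to each other agent. Everyone then gains at least $\gamma/(2n)$. By \eqref{eq:confine}, $\E|q_i-N_i|\le3\sqrt T$. Thus
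\begin{equation}\label{eq:gapmis}
\E[\Gap]\ge\frac{\sigma\,\E[\mathsf{mis}]-3n}{2n^2}.
\end{equation}

\textbf{Dependence on $T$.} Comparing second and fourth moments gives $\E\big|N_1(I)-|I|/n\big|\ge c\sqrt{|I|}$ for some $c>0$. Consider a block $(t,2t]$ with $T^{5/6}\le t\le T/C$, so that $\eps\le\sigma t$. For an interval $I$ inside the block, \eqref{eq:confine} gives
\[
\mathsf{mis}(I)\ge|N_1(I)-q_1(I)|\ge\big|N_1(I)-|I|/n\big|-6\sigma t.
\]
If $|I|=\lceil(12\sigma t/c)^2\rceil$, the right side has expectation at least $6\sigma t$. For large enough $C$ this length is at most $t$, and the block contains $\Omega(1/(\sigma^2t))$ disjoint intervals of this length. So each block contributes $\Omega(1)$ to $\sigma\E[\mathsf{mis}]$. There are $\Omega(\log T)$ disjoint blocks.

\textbf{Dependence on $\eps$.} Suppose $\eps<1/8$. Let $\Sigma=(\eps-\Envy_{1,2})+(\eps-\Envy_{2,1})$, which starts at $2\eps$. Both terms must stay nonnegative, and all values are at least $1/2$. So the next item has $|x_{1,t}-x_{2,t}|\le2\Sigma$. It changes $\Sigma$ by
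\[
(v_{1,t}-v_{2,t})(x_{1,t}-x_{2,t})\le2\sigma\Sigma.
\]
Hence $\Sigma\le1/4$ during the first $\lfloor\ln(1/(8\eps))/(2\sigma)\rfloor\le T$ steps. In those steps $x_{1,t}\le3/4$, so every item of type $1$ adds at least $1/4$ to $\mathsf{mis}$. This gives $\sigma\E[\mathsf{mis}]\ge\ln(1/\eps)/(8n)-O(1)$.

The larger of the two lower bounds is $\Omega(\log(T/\eps))$. For large $T$, the theorem follows from \eqref{eq:gapmis}.
\end{proof}

\appendix
\section{Missing proofs from Section~\ref{sec:prelim}}\label{app}

\subsection{Proof of Lemma~\ref{lem:gap}}
Assume $V>0$, and let $r=\Gap$. An agent with total value $V$ has utility at most $V$ in any allocation. Hence $r\le V$ and $\OPT\ge\NSW\cdot(1+r/V)^{1/n}$. Now use $1-(1+u)^{-1/n}\ge u/(4n)$ for $u\in[0,1]$. \qed

\subsection{Proof of Lemma~\ref{lem:gm}}
Let $D=\|u-\lambda\one\|_\infty$. We always have $\bar u-\GM(u)\le\max_iu_i-\min_iu_i\le2D$, which suffices if $D_1\ge D_2$. Otherwise $D\le2D_2$, and it suffices to prove the bound $CD^2/\lambda$. If $D>\lambda/2$, this follows from the linear bound. If $D\le\lambda/2$, it follows from Taylor's theorem: the two means agree to first order at $\lambda\one$, and the Hessian of $\GM$ has norm at most $C/\lambda$ on $[\lambda/2,3\lambda/2]^n$. \qed

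\subsection{Proof of Lemma~\ref{lem:sample}}
We use two standard facts from \citet{VW}.

First, let $\mathcal F$ be a VC-subgraph class of functions, all bounded in absolute value by a function $\psi$. For $m$ i.i.d.\ samples, the expected square of the largest deviation of an empirical mean from its expectation is at most $C'\E[\psi^2]/m$. The constant $C'$ depends only on the VC dimension (Theorems 2.6.7 and 2.14.1).

Second, for a convex function of a sum of vectors sampled from a finite population, the expectation under sampling without replacement is at most that under sampling with replacement. This is Hoeffding's comparison inequality (Proposition A.1.9).

For each $k$, the functions $v_k\ind[v\in\mathcal K]$ form a VC-subgraph class whose dimension is bounded in terms of $n$. We may take $\psi=v_k$, which has $\E[\psi^2]\le\nu_k$. So a uniformly random $m$-element subset $I$ of $G$ satisfies
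\[
\E[\dev(I)^2]\le\sum_k\frac{C}{\nu_km}\le\frac{C}{\nu m}.
\]

For any fixed function, its average over $v_t,\dots,v_T$ is a martingale in $t$ with respect to the first $t-1$ items. Hence $\dev(\{v_t,\dots,v_T\})$ is a nonnegative submartingale. Doob's $L^2$ inequality gives the second bound. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}
Fix $i$, and put $u_k=\max(x_i-x_k,0)\in[0,x_i]$. If $x_k\ge x_i$, then $(\Lap_fu)_k\ge0$. Otherwise $u_j-u_k\ge x_k-x_j$ for every $j$, so $(\Lap_fu)_k\ge-(\Lap_fx)_k\ge-\lambda x_i$. On the other hand,
\[
\sum_k(\Lap_fu)_k=-\langle\dv f,u\rangle\le\|\dv f\|_1x_i.
\]
Therefore $(\Lap_fu)_i\le\big((n-1)\lambda+\|\dv f\|_1\big)x_i$. The lemma follows from the identity
\[
\sum_jf_{ij}|x_j-x_i|=(\Lap_fx)_i+2(\Lap_fu)_i.
\]
\qed

\end{document}
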